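# Inapproximability of fill in unsymmetric Gaussian elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for every $\varepsilon>0$, it is NP-hard to approximate within a factor of $n^{1-\varepsilon}$ the minimum fill of Gaussian elimination on an unsymmetric $n\times n$ matrix. Here fill is the number of zero entries that become nonzero during the elimination. The result holds both for diagonal pivots and for arbitrary row and column exchanges, and it separates nearly linear fill from nearly quadratic fill. We also show that the problem is W[P]-hard when parameterized by the fill. Both results extend to symmetric indefinite matrices with $1\times1$ and $2\times2$ pivots.

## 1 Introduction

### Choosing pivots to limit fill

A step of Gaussian elimination can turn zero entries into nonzero ones. The number of such entries, called the *fill*, depends on the choice of pivots. Markowitz [15] proposed a greedy rule for this choice in 1957. We ask whether any efficient rule can come with a useful guarantee.

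For a symmetric positive-definite matrix, the pivots are taken from the diagonal, and minimizing fill means making a graph chordal with the fewest added edges. Yannakakis [20] proved this NP-complete. Klein, Agrawal, Ravi and Rao [13] gave the first nontrivial approximation algorithm. Their measure is the total number of edges in the chordal graph, and their ratio is $O(\sqrt{\Delta}\log^4 n)$ for maximum degree $\Delta$. For the fill itself, Natanzon, Shamir and Sharan [17] find a solution with at most $8k^2$ edges when the optimum is $k$. An optimal solution can be found in time $f(k)n^{O(1)}$ [12], even with $f$ subexponential [8].

Much less is known without symmetry. Rose and Tarjan [18] modeled diagonal pivoting as vertex elimination in a directed graph, and showed that minimizing fill is NP-complete (see also Gilbert [9]). Zero fill can be recognized in polynomial time, both for diagonal pivots [18] and for arbitrary pivots [10].

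The strongest earlier inapproximability results that we know of are for diagonal pivots and come from the symmetric case. There is no approximation scheme unless P = NP [6], and no constant ratio under the Small Set Expansion Hypothesis [19]. Among neighboring problems, Bonnet [5] recently ruled out every constant ratio for treewidth and interval completion unless P = NP. Minimizing the work of vertex elimination in algorithmic differentiation is NP-complete [3] and APX-hard [7].

### Our inapproximability theorem for unsymmetric elimination

We show that, in the worst case, an efficient algorithm cannot avoid nearly quadratic fill even when nearly linear fill is possible. Fill is counted from the pattern of nonzeros, as is customary; Section 2.1 gives the definition.

**Theorem 1.1** *For every fixed $\varepsilon>0$, there is a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to an $n\times n$ pattern with nonzero diagonal, such that:*

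- *if $\varphi$ is satisfiable, some sequence of diagonal pivots creates at most $n^{\varepsilon}$ fill entries in each row and each column;*
- *if $\varphi$ is unsatisfiable, every sequence of pivots, diagonal or not, creates at least $n^{2-\varepsilon}$ fill entries.*

Applying the theorem with $\varepsilon/3$ gives the following.

**Corollary 1.1** *For every $\varepsilon>0$, it is NP-hard to approximate the minimum fill within a factor of $n^{1-\varepsilon}$. This holds for diagonal pivots, and it holds for arbitrary pivots.*

No sequence creates more than $n^2$ entries. Thus the exponent in the second part of the theorem is best possible, and ratio $n$ is trivial whenever the optimum is at least $n$.

### Matrices with very small fill

The symmetric algorithms of [8, 12, 17] are most useful when the optimum is small. Our second theorem concerns that range. For a monotone Boolean circuit $C$, let $w(C)$ be the least number of true inputs in a satisfying assignment.

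**Theorem 1.2** *Given a monotone circuit $C$, one can construct in polynomial time a pattern with nonzero diagonal whose minimum fill is exactly $w(C)$, both for diagonal pivots and for arbitrary pivots. A pivot sequence with fill $F$ yields in polynomial time a satisfying assignment with at most $F$ true inputs.*

Deciding whether $w(C)\le k$ is W[P]-complete with parameter $k$ [1]. Marx [16] proved that, unless FPT = W[1], no fixed-parameter algorithm approximates $w(C)$ within any computable function of $w(C)$. Hence we obtain the following.

**Corollary 1.2** *For either kind of pivoting, deciding whether fill $k$ can be achieved is W[P]-hard with parameter $k$. Unless FPT = W[1], there is no computable function $g$ for which a polynomial-time algorithm always achieves fill at most $g(k)$ when the optimum is $k$.*

### Symmetric indefinite systems

An indefinite symmetric matrix is usually factored with a mixture of $1\times1$ and $2\times2$ pivots. Symmetry alone does not make the choice easier.

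**Theorem 1.3** *Corollaries 1.1 and 1.2 also hold for symmetric matrices, with zeros allowed on the diagonal, under symmetric elimination with $1\times1$ and $2\times2$ pivots.*

### Methods and scope

Section 2 surrounds an acyclic graph with dense blocks that make every unintended pivot expensive. Making a forbidden modification expensive is a familiar device. Bliznets, Cygan, Komosa and Pilipczuk [4] use it to derive inapproximability from sandwich problems [11].

Section 3 places many copies of one formula in series. Between copies, one coordinate of a vertex's index may change, as in a butterfly network [14]. A satisfying assignment lets us interrupt every path in every copy, so fill joins only nearby indices. For an unsatisfiable formula, every copy is left with an uninterrupted clause. These clauses together connect a constant fraction of all pairs of indices.

Our bounds concern the number of new entries. They do not bound the approximability of the total size of the factors, which is the measure used in [2, 13]. We also do not settle the approximability of fill for positive-definite matrices.

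## 2 A construction that forces diagonal pivots

### 2.1 Preliminaries

We identify a square pattern with nonzero diagonal with a directed graph. It has an arc $u\to v$ for each nonzero position $(u,v)$ with $u\ne v$.

A *pivot* is a nonzero position $(r,c)$ of the current pattern. Pivoting makes $(i,j)$ nonzero whenever $(i,c)$ and $(r,j)$ are nonzero, and then deletes row $r$ and column $c$. A *pivot sequence* continues until all rows are deleted. Its *fill* is the number of positions that change from zero to nonzero. To *eliminate* a vertex $v$ is to pivot on $(v,v)$.

The following fact is immediate by induction on $|E|$.

**Fact 2.1 ([18])** *Suppose the vertices of a set $E$ have been eliminated, and let $u,v$ be distinct remaining vertices. Then $(u,v)$ is nonzero if and only if the original graph has a path from $u$ to $v$ whose interior lies in $E$.*

**Defn:** A *block dag* is a directed graph whose vertices are partitioned into nonempty *blocks*, such that no arc lies within a block and contracting the blocks leaves an acyclic graph. We write $X\preceq Y$ if the contracted graph has a path, possibly of length zero, from $X$ to $Y$. We write $X\prec Y$ if also $X\ne Y$. A *complete connection* from $X$ to $Y$ consists of all arcs from $X$ to $Y$.

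**Defn:** A *guarded dag* with parameter $N$ is a block dag together with the following.

- A set of *guards*, each of the form "$Y$ waits for $X$." The blocks $X$ and $Y$ must be joined by at least one arc, in either direction, and no block may lie strictly between them in the order $\prec$.
- An *anchor* block $T$. It has $N$ vertices and no outgoing arcs, and no block waits for it.

An ordering of the vertices is *legal* if each block is consecutive, and $X$ comes before $Y$ whenever $Y$ waits for $X$.

### 2.2 Framing a guarded dag

Let $D$ be a guarded dag. We call its vertices and blocks *inner*. The *frame* $\widehat D$ is obtained by adding *outer* blocks. Each outer block has $N$ vertices and all arcs among them. Every connection involving an outer block is complete.

**Sources:** There is a source $R_0$ connected to all inner blocks. For each inner block $X$, a source $R_X$ is connected to all $V\succeq X$. For each guard "$Y$ waits for $X$" with $Y\prec X$, a source is connected to all $V\succeq Y$ except $X$. In addition, every source is connected to the anchor.

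**Sinks:** All inner blocks are connected to a sink $M_0$. For each inner block $X$, all $V\preceq X$ are connected to a sink $M_X$. For each guard "$Y$ waits for $X$" with $X\prec Y$, all $V\preceq Y$ except $X$ are connected to a further sink.

**Sources to sinks:** A source $R$ is connected to a sink $M$ exactly when there are inner blocks $U\preceq V$ with $R\to U$ and $V\to M$.

**The core:** One more block $K$ is connected to every source and every sink. Every sink is connected to $K$.

### 2.3 What the frame achieves

The frame adds nothing to the cost of a legal ordering.

**Lemma 2.1** *Eliminate the inner vertices in a legal order, then the sources, then the sinks, and then $K$. The fill created in $\widehat D$ is exactly the fill that the legal order creates in $D$.*

**Proof:** A path with a nonempty interior of inner vertices starts in a source or an inner block, and ends in a sink or an inner block. We apply Fact 2.1 to each kind of path.

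Paths between inner vertices produce the fill of $D$. A path from a source to a sink joins two blocks that are already connected.

Consider a path from a source $R$ to an inner block $V$. Let $U\prec V$ be the first inner block on the path. Since $U$ has an outgoing arc, it is not the anchor. If $R$ is $R_0$ or some $R_X$, then $R$ is already connected to $V$. Otherwise $R$ belongs to a guard "$Y$ waits for $X$," and $Y\preceq U\prec V$. The entry can be new only if $V=X$. No block lies between $Y$ and $X$, so then $U=Y$. But in a legal order, no vertex of $Y$ is eliminated while a vertex of $X$ remains. Hence these paths create no fill. Paths from an inner block to a sink are handled in the same way, with the arcs reversed.

Once the inner vertices are gone, a source vertex has in-neighbors only in its own block and in $K$. All of them already have arcs to all of its other out-neighbors. Once the sources are gone too, the neighbors of a sink vertex lie in its own block and in $K$, and these two blocks together induce a complete graph. So the remaining eliminations create no fill. □

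Breaking a guard is expensive.

**Lemma 2.2** *Suppose $Y$ waits for $X$. Consider an initial run of pivots that only eliminates inner vertices, and let $F$ be its fill. Call $x\in X$ overtaken if, during the run, a vertex of $Y$ adjacent to $x$ in $D$ is eliminated while $x$ remains. Then at most $F/N$ vertices are overtaken.*

**Proof:** Suppose $Y\prec X$. The source of this guard is connected to $Y$ and not to $X$. When $x$ is overtaken, its column receives $N$ fill entries in the rows of that source. If $X\prec Y$, the row of $x$ receives $N$ fill entries in the columns of the guard's sink. □

Every other kind of pivot is more expensive still.

**Lemma 2.3** *Suppose that all pivots so far have been eliminations of inner vertices outside the anchor. If the next pivot is not the elimination of an inner vertex, it creates at least $N^2$ fill entries.*

**Proof:** By Fact 2.1 and the rule connecting sources to sinks, the pattern among the outer blocks has not changed. The rows of $K$ and of the sinks still have no entries in inner columns. Likewise, the inner rows have no entries in the columns of $K$ or of the sources.

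The table therefore lists every possible pivot other than an inner diagonal one. Here $R$ denotes a source, $M$ a sink, and $U,V$ inner blocks. In each case, the listed rows are nonzero in the pivot column, and the listed columns are nonzero in the pivot row.

| Pivot row in | Pivot column in | Rows | Columns |
|---|---|---|---|
| $U$ | $V\succ U$ | $R_V$ | $M_U$ |
| $U$ | $M$ | $M$ | one of $M_0,M_U$ other than $M$ |
| $R$ | $V$ | one of $R_0,R_V$ other than $R$ | $R$ |
| $R$ | the same $R$ | $K$ | $T$ |
| $R$ | $M$ | $M$ | $R$ |
| $M$ | the same $M$ | $R_0$ | $K$ |
| $M$ | $K$ | a sink other than $M$ | $M$ |
| $K$ | $R$ | $R$ | a source other than $R$ |
| $K$ | $M$ | $M$ | $R_0$ |
| $K$ | $K$ | $M_0$ | $R_0$ |

Each line gives $N$ remaining rows and $N$ remaining columns, distinct from the pivot row and column. It suffices to check that they span a zero submatrix.

For the first line, a connection from $R_V$ to $M_U$ would require $V\preceq U$ or $T\preceq U$. Both contradict $U\prec V$, the second because $T$ has no outgoing arcs.

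For the other lines, there are no arcs between distinct sources, between distinct sinks, from a sink to a source, from a source to $K$, or from $K$ to $T$. □

## 3 Nearly linear versus nearly quadratic fill

### 3.1 Modeling the formula

Let $\varphi$ have $m$ clauses of three literals each. Let $r$ and $d$ be positive integers, to be chosen later, and put $N=d^r$. We construct a guarded dag $D$ in which every block has $N$ vertices, indexed by $[d]^r$.

Besides complete connections, we use two sparse kinds. A *straight* connection joins vertices with equal indices. An *$i$-switch* joins vertices whose indices agree outside coordinate $i$.

**Blocks:** There are three special blocks $S$, $Z$ and $T$, of which $T$ is the anchor. The other blocks are arranged in $r$ *layers*. Layer $i$ contains:

- an *occurrence block* $X(i,j,h)$ for the $h$th literal of clause $j$;
- a *gate* for each occurrence block, called positive or negative according to the sign of the literal;
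- a *conflict block* for each pair consisting of a positive and a negative occurrence of the same variable.

**Sparse connections:** For all $i$ and $j$, there are straight connections

$$X(i,j,1)\to X(i,j,2)\to X(i,j,3).$$

There is a straight connection from $S$ to each $X(1,j,1)$. For $i<r$ and all $j,j'$, there is an $i$-switch from $X(i,j,3)$ to $X(i+1,j',1)$. There is an $r$-switch from each $X(r,j,3)$ to $T$.

A positive gate has a straight connection *to* its occurrence block. A negative gate has a straight connection *from* its occurrence block.

**Complete connections:** If a conflict block $C$ belongs to occurrences with positive gate $P$ and negative gate $P'$, there are complete connections $P\to C\to P'$. Both $S$ and $Z$ are completely connected to every conflict block and every negative gate. Finally, $Z$ is completely connected to $T$.

**Guards:** Each gate waits for its occurrence block. Both $S$ and $Z$ wait for every conflict block. The anchor $T$ waits for $Z$.

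We record the following consequence of the construction.

**Fact 3.1** *In $D$, the blocks $S$ and $Z$ and the positive gates have no incoming arcs. The block $T$ and the negative gates have no outgoing arcs. Arcs enter a conflict block only from $S$, $Z$ and its positive gate, and leave it only for its negative gate.*

Arcs between occurrence blocks go forward in the order of layers and positions. With Fact 3.1, this shows that $D$ is a block dag. Fact 3.1 also shows that the two blocks of a guard are joined by no path of length two or more in the contracted graph. Thus $D$ is a guarded dag. Let $\beta$ be its number of blocks.

### 3.2 Bounds on the fill for a satisfiable formula

**Lemma 3.1** *If $\varphi$ is satisfiable, some sequence of diagonal pivots for $\widehat D$ creates at most $\beta rd$ fill entries in each row and each column.*

**Proof:** Fix a satisfying assignment, and choose one true literal in each clause. Call its occurrence blocks, one in each layer, *kept*. Eliminate the inner blocks in the following order:

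1. the occurrence blocks that are not kept;
2. their gates;
3. the conflict blocks;
4. $S$ and $Z$;
5. the kept blocks in increasing order of layer, each followed at once by its gate;
6. $T$.

This order is legal. By Lemma 2.1, we need only bound its fill in $D$. By Fact 2.1, a fill entry $(u,v)$ comes from a path with at least two arcs whose interior is eliminated before both $u$ and $v$.

Suppose the path uses a complete connection. By Fact 3.1 it has the form $u\to c\to v$, where $c$ lies in a conflict block and $v$ in its negative gate. If $u\in S\cup Z$, the arc $u\to v$ was present from the start. Otherwise $u$ lies in the positive gate. One of the two conflicting literals is false, so its occurrence is not kept. Then $u$ or $v$ is eliminated in step 2, before $c$. Neither case produces fill.

So the path uses only straight connections and switches. Suppose it uses two switches. Then its interior passes through all three occurrence blocks of some clause in a layer $i\ge2$, and hence through a kept block of that layer. The first vertex $u$ lies in $S$, or in an occurrence block or gate of an earlier layer. All of these are eliminated before the kept blocks of layer $i$, which is a contradiction.

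The path therefore uses at most one switch, and the indices of $u$ and $v$ differ in at most one coordinate. Given either endpoint, each block contains at most $rd$ choices for the other. □

### 3.3 Bounds on the fill for an unsatisfiable formula

**Lemma 3.2** *If $\varphi$ is unsatisfiable, every pivot sequence for $\widehat D$ has fill at least $N^2/(12r)^2$.*

**Proof:** Put $\eta=1/(12r)$, and suppose some sequence has fill $F<\eta^2N^2$. Take its longest initial run of eliminations of inner vertices outside $S\cup Z\cup T$. Let $E$ be the set of vertices eliminated in this run. For a block $X$, write $\rho(X)=|X\setminus E|$.

**Every conflict block meets $E$:** By Lemma 2.3, the next pivot eliminates a vertex of $S$, $Z$ or $T$. A vertex of $T$ would overtake all $N$ vertices of $Z$, contrary to Lemma 2.2. So the vertex lies in $S$ or $Z$, and it overtakes every remaining vertex of every conflict block $C$. By Lemma 2.2, $\rho(C)\le F/N<N$.

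**One side of every conflict is nearly gone:** Call an occurrence block $X$ *depleted* if $\rho(X)<2\eta N$. Consider a conflict block with gates $P$ and $P'$. One of its vertices lies in $E$, so at the end of the run every position in $(P\setminus E)\times(P'\setminus E)$ is nonzero. All these positions were originally zero. Hence

$$\rho(P)\rho(P')\le F<\eta^2N^2,$$

and one of the two gates has fewer than $\eta N$ remaining vertices.

Let $X$ be the occurrence block of that gate. For each remaining vertex of $X$, either its partner in the gate also remains, or the vertex has been overtaken. By Lemma 2.2,

$$\rho(X)<\eta N+F/N<2\eta N.$$

Thus, of any two conflicting occurrences in a layer, at least one is depleted.

**Every layer has a depleted clause:** Fix a layer $i$. Its occurrences that are not depleted include no complementary pair of literals, so some assignment makes all of them true. Since $\varphi$ is unsatisfiable, some clause $j_i$ has none of them. All three blocks $X(i,j_i,h)$ are therefore depleted.

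**Counting the fill:** For $a,b\in[d]^r$, consider the following path from vertex $a$ of $S$ to vertex $b$ of $T$. In layer $i$ it passes through the three blocks of clause $j_i$, using in each the index

$$(b_1,\ldots,b_{i-1},a_i,\ldots,a_r). \tag{1}$$

The $i$-switch then changes coordinate $i$ from $a_i$ to $b_i$.

Choose $a$ and $b$ independently and uniformly. Each index (1) is uniform in $[d]^r$, so each of the $3r$ interior vertices lies outside $E$ with probability less than $2\eta$. The whole interior lies in $E$ with probability greater than $1-6r\eta=1/2$.

By Fact 2.1, more than $N^2/2$ positions in $S\times T$ are nonzero at the end of the run. There were originally no arcs from $S$ to $T$. This contradicts $F<\eta^2N^2$. □

### 3.4 The proof of Theorem 1.1

Take $r=\lceil4/\varepsilon\rceil$ and $d=108rm^2$. The number of inner blocks satisfies

$$3\le\beta\le3+6rm+9rm^2\le18rm^2.$$

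There are at most $2\beta$ guards, and hence at most $3+2\beta+2\beta\le5\beta$ outer blocks. The order $n$ of the matrix therefore satisfies

$$d^r=N\le n\le6\beta N\le dN. \tag{2}$$

For fixed $\varepsilon$, the construction takes polynomial time. By (2), we also have $d\le n^{1/r}$.

If $\varphi$ is satisfiable, Lemma 3.1 bounds the fill in each row and column by $\beta rd\le d^3\le n^\varepsilon$. If $\varphi$ is unsatisfiable, Lemma 3.2 and (2) show that the fill is at least

$$\frac{N^2}{(12r)^2}\ \ge\ \frac{N^2}{d^2}\ \ge\ \frac{n^2}{d^4}\ \ge\ n^{2-\varepsilon}. \qquad\square$$

## 4 Monotone circuits as elimination problems

### 4.1 Modeling the circuit

Let $C$ have $\ell$ inputs. We may assume that there are no constants, that each gate is an AND or an OR of two distinct nodes, and that the output node $o$ is a gate. Then $1\le w(C)\le\ell$. Put $N=\ell+1$.

We construct a guarded dag $D$ in which all connections are complete. Lower-case letters denote blocks with one vertex, and upper-case letters denote blocks with $N$ vertices.

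For every node $g$ of the circuit, there is an arc $t_g\to h_g$, and $t_g$ waits for $h_g$. There is also a vertex $u$, with connections $u\to h_o$ and $u\to T$. The vertex $u$ waits for $h_o$, and the anchor $T$ waits for $u$. The rest depends on the type of $g$.

- **Input.** Add $u\to s_g\to h_g$. The vertex $h_g$ waits for $s_g$.
- **AND of $f$ and $f'$.** Add $t_f\to h_g$ and $t_{f'}\to h_g$. The vertex $h_g$ waits for both $t_f$ and $t_{f'}$.
- **OR of $f$ and $f'$.** Add
$$P_g\to h_f,\qquad t_{f'}\to q_g,\qquad P_g\to c_g\to q_g,\qquad c_g\to h_g,\qquad P_g\to h_g.$$
Here $P_g$ waits for $h_f$, the vertex $q_g$ waits for $t_{f'}$, and $h_g$ waits for $c_g$.

Only the vertices $s_g$ and $c_g$ have both incoming and outgoing arcs. The only paths with more than one arc are

$$u\to s_g\to h_g,\qquad P_g\to c_g\to q_g,\qquad P_g\to c_g\to h_g. \tag{3}$$

None of them joins the two blocks of a guard, so $D$ is a guarded dag. Paths of the third kind never create fill.

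### 4.2 The proof of Theorem 1.2

**From an assignment to an ordering:** Fix a satisfying assignment with $w(C)$ true inputs. Process the true nodes in topological order, as follows.

- For an input, eliminate $s_g,h_g,t_g$.
- For an AND gate, eliminate $h_g,t_g$.
- For an OR gate, eliminate $P_g$ if $f$ has been processed, and $q_g$ otherwise. Then eliminate $c_g,h_g,t_g$.

Next eliminate $u$. Process all remaining nodes in topological order by the same rules. Finish with the leftover blocks $P_g$ and $q_g$, and then $T$.

This order is legal. Each $c_g$ is eliminated after $P_g$ or after $q_g$. By (3), the only fill is one entry $(u,h_g)$ for each true input $g$. Lemma 2.1 now gives a diagonal sequence for $\widehat D$ with fill $w(C)$.

**From a pivot sequence to an assignment:** Consider any pivot sequence for $\widehat D$, with fill $F$. If $F\ge\ell$, set every input to true. Otherwise $F<N$. Let $E$ be the set eliminated in the longest initial run of eliminations of inner vertices outside $\{u\}\cup T$.

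By Lemma 2.3, the next pivot eliminates $u$ or a vertex of $T$. By Lemma 2.2, no vertex is overtaken up to and including this pivot. Hence the pivot eliminates $u$, and $h_o\in E$.

Set input $g$ to true if $s_g\in E$. When such an $s_g$ was eliminated, both $u$ and $h_g$ remained, so $(u,h_g)$ became a fill entry. Thus at most $F$ inputs are true.

We show by induction that $h_g\in E$ implies that $g$ is true. For inputs and AND gates, this follows directly from the guards. For an OR gate, the guard gives $c_g\in E$. If $q_g$ and all of $P_g$ had remained when $c_g$ was eliminated, there would be $N$ fill entries. So $q_g$ or some vertex of $P_g$ lies in $E$. The guards then give $h_{f'}\in E$ or $h_f\in E$, and $g$ is true.

Since $h_o\in E$, the assignment satisfies $C$. □

## 5 Numerical entries and symmetric indefinite matrices

### 5.1 Exact arithmetic

The pattern model ignores cancellation, but our lower bounds do not depend on that. Give each constructed pattern the value $n$ on the diagonal and $-1$ in its other nonzero positions. The resulting matrix is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries.

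A diagonal pivot preserves these properties, and it subtracts a nonnegative number from each off-diagonal entry. So diagonal pivots cause no cancellation.

Both lower-bound proofs examine only an initial run of diagonal pivots and one further pivot. An entry created by that further pivot is, up to sign, a product of two nonzero numbers divided by a third. It is therefore nonzero.

Hence Theorems 1.1 and 1.2 hold for these integer matrices in exact arithmetic, where fill counts the zero entries that become nonzero at some step. For diagonal pivots, these are exactly the new entries of the triangular factors.

### 5.2 The proof of Theorem 1.3

Let $A$ be one of the matrices above, and consider

$$\widetilde A=\begin{pmatrix}0&A\\A^{T}&0\end{pmatrix}.$$

Its diagonal is zero, so no $1\times1$ pivot is available. A principal $2\times2$ submatrix is nonsingular exactly when it pairs a row $r$ of $A$ with a column $c$ such that $A_{rc}\ne0$. Eliminating that submatrix leaves

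$$\begin{pmatrix}0&A'\\A'^{T}&0\end{pmatrix},$$

where $A'$ results from pivoting on $(r,c)$ in $A$.

By induction, symmetric pivot sequences for $\widetilde A$ correspond to arbitrary pivot sequences for $A$. Both the order of the matrix and the number of fill entries are doubled. Both corollaries therefore carry over. □

## 6 Final remarks

The matrices of Theorem 1.1 have many nonzeros from the start, because the frame is dense. This is why the theorem gives no gap for the total size of the factors or for the number of multiplications.

With off-diagonal pivots in exact arithmetic, an entry can be created and later cancelled. We count such an entry as fill. Our proofs do not cover the variant that allows off-diagonal pivots and counts only the entries that survive in the final factors.

When the optimum is much smaller than $n$, the trivial ratio is nearly $n^2$. We do not know whether hardness extends beyond ratio $n$ in that range.

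Finally, the construction uses the directions of the arcs in an essential way. It gives no new bound for minimum chordalization, and we leave open whether the number of added edges in that problem can be approximated within a polylogarithmic factor on all graphs.
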